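\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Limits of Error-driven Crowd Suppression in a Competitive Population on a Sparse Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far transmission errors can reduce the fluctuations of the Minority Game on a random network of fixed mean degree $c$. The game has $N\to\infty$ agents with two strategies each and fixed memory $m$. It starts from zero scores and a random history, and runs for between $N^{2+\delta}$ and $e^{\kappa N}$ steps, for any $\delta>0$ and a small constant $\kappa>0$. For $m\le2$ and $c>c_*\approx0.601$, the mean-square excess demand of a typical sample, minimized over the error probability, is asymptotic to $2vN\ln N$ with an explicit $v(c)$. For $m\ge3$, a parity obstruction keeps it of order $N^2$ at every error probability. In neither case is the coin-toss value $N$ reached.
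\end{abstract}

\maketitle

Adaptive agents who compete for a limited resource tend to learn the same lessons and then to act together. The El Farol problem \cite{Arthur} and the Minority Game (MG) \cite{CZ} are the standard models of this crowding. At small memory, the mean-square excess demand of $N$ agents in the MG is of order $N^2$, whereas agents tossing fair coins would achieve $N$. Noise in the agents' decisions can reduce the waste \cite{TMG}, because it moves agents from a Crowd into the opposing Anticrowd \cite{Hart}.

Networks \cite{Anghel,Lo} provide another source of noise. Choe, Johnson and Hui \cite{CJH} let each agent copy the best strategy in his neighborhood, with the copied action reversed with probability $q$. Their simulations at memory $m=1$ show a valley of small fluctuations in the plane of connectivity and error probability. Beyond the valley, the outcomes become constant (`ferromagnetic') or alternating. Their Crowd-Anticrowd calculation locates the valley well, and they propose inducing errors as a means of control. That calculation, however, assumes that the histories follow an Eulerian Trail \cite{JHJ}, and they point out that it overstates the cancellation at the bottom of the valley. The theory of tied strategies on networks \cite{Lo} makes a similar assumption, and the Markov-chain description of Ref.~\cite{WW} concerns the game without a network. To our knowledge, the following question has remained open: how deep is the valley in a large population?

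Here we answer this question for sparse random networks, with two strategies per agent and runs of up to exponential length. For $m\le2$, and mean degree large enough for the transition to occur, the best value in long runs is of order $N\ln N$. We find its constant and show that it is attained just inside the ferromagnetic phase. For $m\ge3$ and a random initial history, errors gain at most a constant factor. The proofs follow the actual history dynamics and make no Eulerian assumption.

The model is that of Ref.~\cite{CJH}. The number $N$ of agents is odd, and each pair is linked independently with probability $p=c/N$. A history $\mu\in\{+,-\}^m$ lists the last $m$ winning actions, oldest first, and there are $P=2^m$ histories. Each agent receives two independent uniform strategies $a\in\{\pm1\}^P$. The network and the strategies together form the {\em sample}. Scores start at zero and change by $+1$ or $-1$ for a right or wrong prediction. Thus strategy $a$ has score $\sum_\nu a_\nu y_\nu$, where $y_\nu$ is the sum of the winning actions which have followed history $\nu$. The {\em state} of the game is $(y,\mu)$.

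At each timestep, every agent selects a highest-scoring strategy $a$ from those held by himself and his neighbors, choosing uniformly among tied copies. He is {\em exposed} if some neighbor holds a strategy scoring at least as well as his own best. An exposed agent plays $-a_\mu$ with probability $q$ and $a_\mu$ otherwise. An unexposed agent plays $a_\mu$. All these choices are independent. The excess demand $D$ is minus the sum of the actions, and the winning action, or outcome, is $\sgn D$. We measure fluctuations about the optimal value $D=0$:
\begin{equation}
\sigma^2(q)=\frac1T\sum_{t=0}^{T-1}\langle D(t)^2\rangle,
\qquad \sigma^2_{\min}=\min_{0\le q\le1}\sigma^2(q).
\end{equation}
The average is over the agents' random choices and a uniform initial history, with the sample fixed. The minimizing $q$ may therefore depend on the sample.

The result involves the following functions of $c$:
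\begin{gather}
q_c=\frac{2e^c-e^{c/4}}{4e^c-5e^{c/4}+1},\qquad
X_0=1-\tfrac54e^{-3c/4}+\tfrac14e^{-c},\\
\chi=1-\tfrac34e^{-3c/4}-\tfrac14e^{-c},\qquad
v=4q_c(1-q_c)\chi .
\end{gather}
We have $q_c<1$ exactly when $c>c_*$, where $c_*\approx0.601$ is the positive root of $2e^c-4e^{c/4}+1=0$. For example, $c=2$ gives $q_c\approx0.588$ and $v\approx0.77$.

\medskip
\noindent{\bf Theorem.} {\em Fix $m\ge1$ and $c>0$. There is $\kappa>0$ such that the following holds as $N\to\infty$, provided $T\le e^{\kappa N}$ and $\ln T/\ln N\to\tau\in(0,\infty]$. Limits are in probability over the sample.

\noindent{\rm(a)} If $m\le2$, $c>c_*$ and $\tau>2$, then, for any minimizer $q_{\min}$,
\begin{equation}
\frac{\sigma^2_{\min}}{N\ln N}\to2v,\qquad
(q_{\min}-q_c)\sqrt{\frac N{\ln N}}\to\frac{\sqrt{v/2}}{X_0}.
\end{equation}

\noindent{\rm(b)} If $m\le2$, $c>c_*$ and $\tau\le2$, then $\ln\sigma^2_{\min}/\ln N\to2-\tau/2$.

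\noindent{\rm(c)} If $m\ge3$, or if $c<c_*$, then for every $\eta>0$ there is $C$ such that $\sigma^2_{\min}\ge N^2/C$ with probability at least $1-\eta$ for all large $N$.}
\medskip

The proof distinguishes three kinds of state. A state is {\em free} if $y_\mu=0$. It is {\em pure} if $y_\mu$ is the only nonzero coordinate of $y$, and {\em mixed} otherwise. A step from a non-free state {\em restores} if it decreases $|y_\mu|$, and {\em reinforces} if it increases $|y_\mu|$. A pure state is {\em locked} if $\mu=+^m$ and $y_\mu>0$, or if $\mu=-^m$ and $y_\mu<0$. Reinforcement keeps a locked state locked, and produces a ferromagnetic series.

We shall see that at $q_c$ the crowds cancel in pure states but survive in the mixed states which the game visits. Small fluctuations therefore require the game to stay locked. A bias of $\lambda$ standard deviations toward reinforcement costs about $v\lambda^2N$. It fails with probability about $e^{-\lambda^2/2}$, and each failure costs of order $N^2$. Balancing these costs gives $\lambda^2\approx2\ln N$. For $m\ge3$, at least half of the initial histories can never lead to a locked state. The six items below make this argument precise.

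\medskip
\noindent(1) {\em The demand in a given state.} Sort the $2^P$ strategies by increasing score, and call a class of equal score a {\em level}. A level $I$ occupies an interval $(\alpha,\beta]$, where $\alpha$ is the fraction of strategies below it and $\beta-\alpha$ is the fraction in it. Let $s_I$ be the mean of $\sgn(y_\mu)a_\mu$ over $I$, with $\sgn0=1$. Put $A=-\sgn(y_\mu)D$, so that a non-free step restores exactly when $A>0$.

We count the users of each level as in Refs.~\cite{CJH,Lo}. An agent's own best strategy lies in $I$ or below with probability $\beta^2$. All his neighbors' strategies do so with probability $e^{-c(1-\beta^2)}+O(1/N)$. Given the levels of all these strategies, the selected one is uniform in its level. Hence the mean of $A$, averaged over samples at a fixed state, is $NF+O(1)$, where
\begin{gather}
F=L-(2q-1)X,\\
L=\sum_Is_I(\beta^2-\alpha^2)e^{-c(1-\alpha^2)},\qquad
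X=\sum_Is_I\beta^2\big[e^{-c(1-\beta^2)}-e^{-c(1-\alpha^2)}\big].
\label{LX}
\end{gather}
Here $L$ comes from unexposed agents and $X$ from exposed ones. In a free state every $s_I$ vanishes, so $F=0$. A pure state has two levels of width $1/2$. Its limiting exposed fraction is $\chi$, and
\begin{equation}
F=2X_0(q_c-q)\qquad\text{(pure states)}.
\label{pure}
\end{equation}

The law of $A$ depends on the state only through $\mu$ and the ranking of the strategies, so there are finitely many cases. In each case, its mean for a given sample is affine in $q$. Both coefficients are sums of $N$ bounded terms, each determined by one agent's neighborhood. Resampling a possible link changes at most two terms, and does so with probability at most $2c/N$. Resampling the strategies of an agent of degree $k$ changes at most $k+1$ terms. The Efron--Stein inequality \cite{BLM} bounds the variance by half the sum of the mean-square changes, which is $O(N)$. The same applies to the number of exposed agents, and to the number of isolated agents with given strategies.

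By Chebyshev's inequality, for each $\eta>0$ there is therefore a $K$ such that, for large $N$, the sample has the following properties with probability at least $1-\eta$:
\begin{itemize}
\item in every state and for every $q$, $|\langle A\rangle-NF|\le K\sqrt N$;
\item in every pure state, the number of exposed agents is within $K\sqrt N$ of $\chi N$;
\item for every $\mu$, at least $N/K$ isolated agents hold two strategies which differ exactly at $\mu$.
\end{itemize}
We fix such a sample from now on. Constants denoted $C$ may depend on $m,c,\eta$, and all estimates are uniform over these samples.

The isolated agents just mentioned toss fair coins whenever $y_\mu=0$ and the history is $\mu$. In a free state, $A$ thus has mean $O(\sqrt N)$ and variance at least $N/K$. By the Berry--Esseen theorem \cite{Petrov}, each outcome then has probability at least some constant $\rho>0$.

\medskip
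\noindent(2) {\em Pure states lose their crowds first.} Call a mixed state {\em simple} if its nonzero values $|y_\nu|$ are $(x,1,\dots,1)$, with $k\ge1$ ones after the $x$, and either $x\le2$ or $k\le3$. We claim that, for every $c>0$,
\begin{equation}
F>0\quad\text{in every simple state, for }0\le q\le q_c .
\label{gap}
\end{equation}
By symmetry we may take all $y_\nu\ge0$. Since $F$ is affine in $q$, it suffices to treat the two endpoints.

At $q=0$, we have $F=\sum_Is_I[H(\beta)-H(\alpha)]$ with $H(u)=u^2e^{-c(1-u^2)}$. This function is strictly convex, so the weight per strategy increases strictly with the score. Pairing strategies which differ only at $\mu$ gives $F>0$.

At $q=q_c$, we must show $RL-X>0$, where
\begin{equation}
R=\frac1{2q_c-1}=\frac{4e^c-5e^{c/4}+1}{3e^{c/4}-1}.
\end{equation}
Let $E(x)=(e^x-1)/x=\int_0^1e^{xt}dt$, and note that $E/2\le E'\le E$ for $x\ge0$. We use the bound
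\begin{equation}
R>\tfrac43\,cE(5c/8).
\label{R}
\end{equation}
With $\zeta=e^{c/8}$, it is equivalent to $60\zeta^8-96\zeta^7+32\zeta^5+21\zeta^2-17>0$. In increasing powers of $\zeta-1$, this polynomial has coefficients $0,10,5,320,1000,1376,1008,384,60$, which proves Eq.~(\ref{R}).

Describe a level by its midpoint $u$ and width $h$. Equation (\ref{LX}) becomes
\begin{gather}
RL-X=2e^{-c}\sum_Ihs_IW_h(u),\qquad W_h(u)=e^{c(u-h/2)^2}\phi(u),
\label{sum}\\
\phi(u)=Ru-g(u),\qquad g(u)=cu(u+h/2)^2E(2cuh).
\end{gather}
For $h\le3/8$ and $0<u\le1-h/2$, we have $2uh\le39/64$, so $\phi(u)>0$ by Eq.~(\ref{R}). Write $\nabla f(u)=[f(u+d)-f(u-d)]/(2d)$. We need two inequalities.

The first is
\begin{equation}
\nabla W_h(\tfrac12)>0\qquad\text{if }h\le\tfrac38,\quad \tfrac h2\le d\le\tfrac{1-h}2 .
\label{two}
\end{equation}
Since $g$ has nonnegative Taylor coefficients, $\nabla g(1/2)$ increases with $d$. Hence
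\[
\nabla g(\tfrac12)\le\frac{g(1-h/2)}{1-h}\le\tfrac{13}{10}\,cE(39c/64)<R .
\]
Both positive factors of $W_h$ are thus larger at $1/2+d$ than at $1/2-d$, which proves Eq.~(\ref{two}).

The second is
\begin{equation}
\nabla W_h(\tfrac34)+\nabla W_h(\tfrac14)>0\qquad
\text{if }h\le\tfrac14,\quad d\ge\tfrac h2,\quad \tfrac3{16}\le d+\tfrac h2\le\tfrac14 .
\label{four}
\end{equation}
Now $2uh\le7/16$. Put $\Lambda=cE(7c/16)$. Equation (\ref{R}) and $E'\ge E/2$ give $R\ge\Lambda(4/3+c/8)$. The difference quotient of $u(u+h/2)^2$ is $3u^2+2hu+d^2+h^2/4$. This is at most $17/8$ at $u=3/4$, and at most $3/8$ at $u=1/4$. Since $E'\le E$ and $d\ge h/2$, the variation of the factor $E$ adds at most $\Lambda cu^3/2$ to $\nabla g(u)$. Therefore
\[
\nabla\phi(\tfrac34)\ge-\Lambda\big(\tfrac{19}{24}+\tfrac c8\big),\qquad
\nabla\phi(\tfrac14)\ge\tfrac{23}{24}\Lambda,\qquad
\phi(\tfrac34+d)\ge\tfrac34(R-\Lambda)\ge\Lambda\big(\tfrac14+\tfrac{3c}{32}\big).
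\]
Let $\omega=(3/4-d-h/2)^2<1/3$. Between $3/4-d$ and $3/4+d$, the exponent in $W_h$ rises from $c\omega$ by at least $5cd/2$. Hence
\[
e^{-c\omega}\nabla W_h(\tfrac34)\ge\nabla\phi(\tfrac34)+\tfrac{5c}4\phi(\tfrac34+d).
\]
Also $\nabla W_h(1/4)\ge\nabla\phi(1/4)$ and $e^{-c\omega}\ge1-c/3$. Adding these estimates gives
\[
e^{-c\omega}\big[\nabla W_h(\tfrac34)+\nabla W_h(\tfrac14)\big]
\ge\Lambda\big(\tfrac16-\tfrac{19}{144}c+\tfrac{15}{128}c^2\big).
\]
The quadratic has negative discriminant, so Eq.~(\ref{four}) follows.

We now group the terms of Eq.~(\ref{sum}). Levels with opposite scores have equal widths, opposite $s_I$, and midpoints symmetric about $1/2$. A level of score zero has $s_I=0$. A level of positive score has $h\le3/8$. Indeed, its width is $1/4$ if $y$ has two nonzero coordinates. If $y$ has more, fix $a$ outside three of them; at most three of the eight remaining choices can have the same score \cite{Erdos}.

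For a uniform strategy, let $Z=\sum_{\nu\ne\mu}a_\nu y_\nu$. Suppose that its symmetric law is unimodal on its lattice of spacing $2$. For a level of score $z>0$, the sign of $s_I$ is that of $\Pr(Z=z-y_\mu)-\Pr(Z=z+y_\mu)\ge0$. The top level has $s_I=1$. Thus Eq.~(\ref{two}) gives $RL-X>0$. Unimodality holds if $y_\mu=x$, since $Z$ is then a sum of independent signs. It also holds if $y_\mu=1$, $x=2$ and $k\ge2$. In that case, the terms with weights $2$ and $1$ have a sum uniform on $\{\pm1,\pm3\}$, and adding further signs preserves symmetric unimodality.

The remaining simple states have $y_\mu=1$, $k\le3$, and either $x>k$ or $x=k=3$. Suppose $x>k$, and let $j>0$ be a possible sum of $k$ signs. The levels with scores $x\pm j$ and $-x\pm j$ have $s_I=\pm j/k$, a common width $h$, and midpoints $3/4\pm d$ and $1/4\pm d$. The possible values of $(h,d)$ are
\[
(\tfrac14,\tfrac18),\quad(\tfrac18,\tfrac3{16}),\quad(\tfrac1{16},\tfrac7{32}),\quad(\tfrac3{16},\tfrac3{32}).
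\]
Equation (\ref{four}) covers all four, and levels with $j=0$ contribute nothing. If $x=k=3$, the scores $\pm2,\pm4$ form a group of the last kind, and Eq.~(\ref{two}) covers the scores $\pm6$. This proves Eq.~(\ref{gap}).

\medskip
\noindent(3) {\em Two parity rules.} The history performs a walk on the de Bruijn graph \cite{CM,JHJ}. For a word $w$ of length $m-1$, the histories $w+$ and $w-$ can be entered only from $+w$ and $-w$. Over any stretch of the walk, the numbers of arrivals and departures, including loops, therefore satisfy
\begin{equation}
{\rm in}(w+)-{\rm in}(w-)=\Delta y_{+w}+\Delta y_{-w},\qquad
{\rm out}(\nu)\equiv\Delta y_\nu\pmod2 .
\label{flow}
\end{equation}
Call a constant history {\em accessible} if it agrees with the initial history in its oldest $m-1$ entries.

The first rule is that {\em a pure state can occur at a constant history only if that history is accessible}. Suppose that the walk starts at $wb$, with $w\ne+^{m-1}$, and reaches a pure state at $+^m$. Then $\Delta y$ vanishes at $+w,-w,w+$ and $w-$. By Eq.~(\ref{flow}), the histories $w+$ and $w-$ have equal numbers of arrivals and even numbers of departures. But the walk starts at one of them and ends at neither, so their numbers of arrivals have opposite parity. This is a contradiction.

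For $m\le2$, every initial history makes some constant history accessible. For $m\ge3$, only four do. We call the other initial histories {\em blocked}; they form a fraction $1-4/P\ge1/2$.

The second rule is that {\em two consecutive visits to a nonconstant history $\nu=bw$ cannot both be pure}. Between two such visits, $\Delta y$ would be $\pm1$ at $\nu$ and zero elsewhere. The arrivals at $w+$ and $w-$ would then differ by one. Neither history equals $\nu$ and the stretch is closed, so both numbers are even. This is again a contradiction.

Call a walk {\em regular} if every step from a mixed state restores. In a regular walk, $|y_\nu|$ can grow beyond $1$ only in a pure state. Hence at most one coordinate has $|y_\nu|\ge2$ at any time. The second rule gives $|y_\nu|\le2$ at nonconstant histories, and the first gives $|y_\nu|\le1$ at inaccessible constant histories. Consequently, if $m\le2$ or the start is blocked, every mixed state on a regular walk is simple.

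By Eq.~(\ref{gap}) and finiteness, we can choose $\delta,\gamma>0$, depending only on $m$ and $c$, such that $F\ge\gamma$ in simple states for $0\le q\le q_c+\delta$. We also require $\gamma\le2X_0\delta$, and set $\kappa=\gamma^2/16$. If $|F|\ge\gamma$ in a state, then $|\langle A\rangle|\ge\gamma N/2$ for large $N$. By Hoeffding's inequality \cite{BLM}, $A$ then has the sign of $F$ except with probability $e^{-2\kappa N}$.

This disposes of $q\ge q_c+\delta$. With probability at least $\rho/P$, the game starts at $+^m$ and locks at the first step. By Eq.~(\ref{pure}), it then has $F\le-\gamma$, and it stays locked until time $T$ except with probability $e^{-\kappa N}$. Thus, for every $m$,
\begin{equation}
\sigma^2(q)\ge N^2/C\qquad(q\ge q_c+\delta).
\label{high}
\end{equation}

From now on $q\le q_c+\delta$, and either $m\le2$ or the start is blocked. We replace the game by the {\em regular game}, in which steps from mixed states are forced to restore. The two can be coupled to agree until time $T$ except with probability $Te^{-2\kappa N}\le e^{-\kappa N}$. We retain the original value of $\langle D^2\rangle\le N^2$ in each state, so the replacement changes $\sigma^2$ by $o(1)$.

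\medskip
\noindent(4) {\em Crowds which cannot be avoided.} Suppose that a step from a free state changes the history. A mixed state then occurs within $P$ steps. Indeed, each free step creates a new nonzero coordinate, so a non-free state occurs within that time. In the first such state, some coordinate other than the current one is nonzero.

Consider a blocked start. Pure states occur only at nonconstant histories, so each is followed by a free state. A free step which keeps the history is a loop at a constant history, and it leads to a mixed state by the first parity rule. Hence any $P+2$ consecutive states include a mixed one, in which $\langle D^2\rangle\ge(\gamma N/2)^2$. Together with Eq.~(\ref{high}), this proves part (c) for $m\ge3$.

Now let $m\le2$. Let $n_{\rm free}$, $n_{\rm mix}$ and $n_{\rm lock}$ be the expected numbers of free, mixed and locked states before time $T$, and put $n_{\rm un}=T-n_{\rm lock}$. Let $n_{\rm ch}$ be the expected number of steps which change the history. Let $\epsilon_-$ and $\epsilon_+$ be the smallest and largest restoring probabilities among pure states.

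Some outcome always changes the history, so the observation above gives $\rho(n_{\rm free}-P)\le Pn_{\rm mix}$. A pure step which changes the history leads to a free state, so $n_{\rm ch}\le2n_{\rm free}+n_{\rm mix}+1$. An unlocked pure step which keeps the history cancels an earlier departure from that constant history. Hence $n_{\rm un}\le n_{\rm free}+n_{\rm mix}+2n_{\rm ch}$. Finally, restoring from a locked state changes the history, so $\epsilon_-n_{\rm lock}\le n_{\rm ch}$. These four inequalities give
\begin{equation}
n_{\rm un}+\epsilon_-T\le C(n_{\rm mix}+1).
\label{leak}
\end{equation}
If $c<c_*$, then $q_c>1$, and Eq.~(\ref{pure}) gives $\epsilon_-\to1$ uniformly in $q$. Thus $n_{\rm mix}\ge T/C$, which completes part (c).

Making the locked states stable also makes them hard to reach. Suppose that the first step changes the history. We claim that the game cannot lock before some pure step restores. Until then, $y$ cannot return to zero. Consider the first locked state, say at $o=+^m$. It cannot be entered along the loop at $o$, since the preceding state would be locked or have $y=0$. If it is entered from elsewhere, then $y_o\ge2$ just before the last departure from $o$. But $y_o$ can rise from $1$ to $2$ only in a locked state. This proves the claim, and hence
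\begin{equation}
n_{\rm un}\ge\rho\sum_{t<T}(1-\epsilon_+)^t\ge\frac\rho2\min(T,1/\epsilon_+).
\label{trap}
\end{equation}

\medskip
\noindent(5) {\em Reaching and keeping a locked state.} Assume $0<\epsilon_-\le\epsilon_+\le1/2$. We prove the complementary estimate
\begin{equation}
n_{\rm un}\le C\,\frac{1+\epsilon_+^2T}{\epsilon_-}.
\label{lock}
\end{equation}
Call a step {\em easy} if it is a step from a free state, a restoring step from a mixed state, or a reinforcing step from a pure state. Each easy step has probability at least $\min(\rho,1/2)$. All states below are reachable by regular walks from the given start. We write $o$ for an accessible constant history and, by symmetry, describe the case $o=+^m$.

From any state there is a walk, which we call a {\em route}, with three properties. It avoids the loop at $o$. Its non-free steps away from $o$ all restore. It ends at $o$ with $y_\nu=0$ for all $\nu\ne o$.

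We construct it by the last-exit argument of Ref.~\cite{BEST}. Since $o$ is accessible, we may regard the past walk as starting at $o$, by prefixing one step if necessary; this affects only $y_o$. Suppose that the past walk used edge $e$ exactly $n(e)$ times, and take $M>\max_en(e)$. Form the multigraph with $M-n(e)$ copies of each edge except the loop at $o$. It has the degrees required for an Eulerian path from $\mu$ to $o$. At $\nu\ne o$, the number of exits labelled $+$ minus the number labelled $-$ is $-y_\nu$. Put $|y_\nu|$ restoring exits first. Arrange the rest in pairs of opposite signs, with $+$ last.

The walk which takes the exits in this order can get stuck only at $o$. At that point, the unused edges have equal in- and out-degrees at every vertex, and none meets $o$. If $\nu$ had an unused exit, its last exit would be unused, so its $+$ successor would also have an unused exit. Repeating this reaches $o$, a contradiction. Thus all edges are used, and the walk has the three properties.

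We stop each route on its first visit to $o$ with the other coordinates zero. We fix one route for each $\mu$ and $(y_\nu)_{\nu\ne o}$. Let $\ell\ge2$ bound their lengths when $|y_\nu|\le1$ for all $\nu\ne o$. If $y_o>\ell$, the route keeps $y_o$ positive, consists of easy steps, and ends locked. Hence
\begin{equation}
\Pr(\text{lock within $\ell$ steps})\ge1/C\qquad\text{if }y_o>\ell .
\label{deep}
\end{equation}

Next, every state has a path to a locked state whose steps are all easy, except possibly one restoring step from a pure state. Begin by following arbitrary easy steps, and suppose that they never lock. Then $o$ is visited infinitely often. Otherwise some history $\nu\ne o$ would be visited infinitely often while its $+$ successor was not. All late steps at $\nu$ would have outcome $-$, so they would eventually be reinforcing, and hence pure. The second parity rule would force $\nu=-^m$, and these states would be locked.

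Each unlocked visit to $o$ with $y_o>0$ decreases $y_o$. We therefore reach $o$ with $y_o\le0$. If $y=0$, the outcome $+$ locks the game. If the state is pure, take the {\em detour} consisting of one outcome $-$ and then $m$ outcomes $+$. The first step reinforces and the rest are free, so the detour is easy and ends in a mixed state at $o$.

We may thus assume that we are at $o$, with $y_o\le0$ and some other coordinate nonzero. Follow the route, but before each exit from $o$ insert loops until $y_o=0$. The loops are restoring steps from mixed states. Each exit is free and sets $y_o=-1$, so no pure state occurs away from $o$. All these steps are easy, and we finish in the pure state at $o$ with $y_o=-1$. One restoring step and one free step, both with outcome $+$, now lock the game.

Let $B$ be the finite set of states with all $|y_\nu|\le\ell$. By the paths just constructed, there is a constant $\ell'$ such that the game locks within $\ell'$ steps from any state of $B$, with probability at least $\epsilon_-/C$. Before locking, it can leave $B$ only through $y_o<-\ell$ at an accessible $o=+^m$, or through the mirror image at $-^m$. In that situation, a bounded number of easy steps leads to a mixed state at $o$: follow the route until it meets $o$, and add the detour if needed. The time taken to reach such a state, or to re-enter $B$, therefore has a uniform geometric tail. From a mixed state at $o$, the game repeats the outcome $+$ until $y_o=0$.

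Consider a trial consisting of $\ell'$ steps followed, if the game has not locked, by a wait for $B$. Since $|y_o|$ changes by at most one per step, the trial has bounded mean duration. Repeating trials gives
\begin{equation}
\langle\text{time to lock}\rangle\le C/\epsilon_-\qquad\text{from any state of }B .
\label{box}
\end{equation}

After the first locking, time divides into locked spells and the breaks between them. Suppose that a spell at $o$ contains $j$ reinforcing steps before its restoring step. The following break starts with $y_o\ge j$. At least $j-\ell$ steps are needed to reach $B$. By Eqs.~(\ref{deep}) and (\ref{box}), the mean length of the break is therefore at most $C+Ce^{-j/C}/\epsilon_-$.

Given the past at the start of the spell, each value of $j$ has probability at most $\epsilon_+$. Summing over $j$ bounds the conditional mean length of the break by $C\epsilon_+/\epsilon_-$. The expected number of spells starting before time $T$ is at most $1+\epsilon_+T$. Adding the initial wait, which Eq.~(\ref{box}) bounds, proves Eq.~(\ref{lock}).

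\medskip
\noindent(6) {\em The bottom of the valley.} Let $m\le2$ and $c>c_*$, and put
\begin{equation}
\lambda=2X_0(q-q_c)\sqrt{N/v}.
\end{equation}
In a pure state, $A$ has mean $-(\lambda+O(1))\sqrt{vN}$. Tied strategies recommend the same action there, so the only randomness comes from transmission errors. For $|\lambda|\le\ln N$, the variance is therefore $(1+o(1))vN$.

We use Cram\'er's moderate-deviation theorem in the following form \cite{Petrov}. Take a sum of at most $N$ independent, uniformly bounded variables, with variance of order $N$. The probability that it exceeds its mean by $x$ standard deviations is asymptotic to the Gaussian tail, uniformly for $x\le2\ln N$. Using Hoeffding's inequality when $|\lambda|>\ln N$, we obtain, for each fixed $\theta>0$ and $\lambda_\theta=\sqrt{2\theta\ln N}$,
\begin{equation}
\lambda\le\lambda_\theta\ \Rightarrow\ \epsilon_-\ge N^{-\theta-o(1)},\qquad
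\lambda\ge\lambda_\theta\ \Rightarrow\ \epsilon_+\le N^{-\theta+o(1)} .
\label{tails}
\end{equation}
Counting only mixed and locked states gives
\begin{equation}
\sigma^2\ge\frac{\gamma^2N^2}4\,\frac{n_{\rm mix}}T
+vN\max(\lambda-C,0)^2\,\frac{n_{\rm lock}}T-o(1).
\label{lower}
\end{equation}
In the other direction, take $\lambda=\lambda_\theta$ and bound $D^2$ by $N^2$ in unlocked states. Equations (\ref{lock}) and (\ref{tails}) give
\begin{equation}
\sigma^2\le(2\theta+o(1))\,vN\ln N+N^{2-\theta+o(1)}+N^{2+\theta+o(1)}/T .
\label{upper}
\end{equation}

Suppose $\tau>2$. For $1<\theta<\tau-1$, the last two terms of Eq.~(\ref{upper}) are $o(N)$. Letting $\theta$ decrease to $1$ gives $\sigma^2_{\min}\le(2+o(1))vN\ln N$. By Eq.~(\ref{high}), any minimizer then has $q<q_c+\delta$. At a minimizer, Eqs.~(\ref{leak}) and (\ref{lower}) force
\[
n_{\rm un}/T+\epsilon_-\le C\ln N/N .
\]
Hence $n_{\rm lock}=(1-o(1))T$. By Eq.~(\ref{tails}), also $\lambda>\lambda_\theta$ for each fixed $\theta<1$ and all large $N$. Equation (\ref{lower}) now gives
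\[
\sigma^2_{\min}\ge(1-o(1))\,v\lambda^2N\ge(2-o(1))\,vN\ln N .
\]
Comparison with the upper bound shows that $\lambda^2/\ln N\to2$. This proves part (a).

Suppose instead $\tau\le2$, and set $\theta=\tau/2$. Equation (\ref{upper}) gives $\sigma^2_{\min}\le N^{2-\tau/2+o(1)}$. If $\lambda\le\lambda_\theta$, then $\epsilon_-T\ge N^{\tau/2-o(1)}$. If $\lambda\ge\lambda_\theta$, then $n_{\rm un}\ge N^{\tau/2-o(1)}$ by Eq.~(\ref{trap}). In either case, Eqs.~(\ref{leak}) and (\ref{lower}) give $\sigma^2\ge N^{2-\tau/2-o(1)}$. Together with Eq.~(\ref{high}), this proves part (b) and completes the proof of the theorem. \hfill$\square$

\medskip
Two points about the hypotheses deserve comment. The first concerns the initial history. {\em For any fixed $m$ and all sufficiently large $c$, parts (a) and (b) hold if the game starts from a constant history.} The proof used $m\le2$ only to ensure that some constant history is accessible and that $F>0$ in the mixed states visited. The former is now automatic. For the latter, the argument at $q=0$ applies to every mixed state. At $q=q_c$, note that the top level of a mixed state has $s_I=1$, $\beta=1$ and $\alpha\ge3/4$. As $c\to\infty$ it dominates $L$, so $L\sim(1-\alpha^2)e^{-c(1-\alpha^2)}$ with $1-\alpha^2\le7/16$. Since $R\sim\frac43e^{3c/4}$ and $|X|\le1$, we obtain $RL-X>0$ for each of the finitely many rankings. For $m\ge3$, large $c$ and $\tau>2$, fixing the $m$ initial bits therefore lowers the optimum from order $N^2$ to order $N\ln N$.

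The second point concerns the range of the theorem. Sparseness matters: at fixed $p>0$, with probability tending to one, every agent finds every strategy among his neighbors. All agents are then exposed, and $q=1/2$ gives exactly $\sigma^2=N$. The bound $T\le e^{\kappa N}$ excludes exponentially rare outcomes in which a macroscopic crowd is overturned. We have not treated the limit $T\to\infty$ at fixed $N$, the endpoint $c=c_*$ for $m\le2$, or more than two strategies per agent. The results are asymptotic, and give no error estimate at the size $N=101$ simulated in Ref.~\cite{CJH}.

Finally, the theorem sets limits on the use of induced errors for control on sparse random networks. For $m\le2$ and $c>c_*$, a suitable error probability reduces the mean-square demand by a factor of order $N/\ln N$, and no error probability does better. Achieving this requires $q$ to lie within order $\sqrt{\ln N/N}$ of $q_c$, and a run of at least $N^{2-o(1)}$ steps. For $m\ge3$ and a random initial history, no choice of $q$ changes the order of the fluctuations over the run lengths considered.

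\end{document}
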